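\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dto}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\hw}{\widehat w}
\newcommand{\tW}{\widetilde W}
\newcommand{\tF}{\widetilde F}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{center}
{\LARGE Necessary and sufficient conditions for asymptotic normality of weighted power sums of extreme values}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $X_{1,n}\le\dots\le X_{n,n}$ be an ordered sample from a distribution with a regularly varying right tail. We study $\sum_{i\le k_n}w_{i,n}\log^{p_n}X_{n+1-i,n}$, where $k_n\to\infty$, $k_n/n\to0$, and both the weights $w_{i,n}\ge0$ and the powers $p_n>0$ are arbitrary. We determine exactly when these sums are asymptotically normal with one norming sequence for all distributions having equivalent tails. For bounded powers this identifies all weights that give asymptotic normality over the whole heavy-tail model with a norming depending only on the tail index. The main condition is an asymptotic Riemann integrability of the Borel means of the weights. For regularly varying weights of index $\rho$, a normal limit exists under some normalization if and only if $\limsup p_n/\log n\le\rho+1/2$, and we find the limits beyond this threshold.
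\end{abstract}

\section{Introduction and results}

Consider independent observations $X_1,X_2,\dots$ with distribution function $F$ and quantile function $Q$, and write $X_{1,n}\le\dots\le X_{n,n}$ for the first $n$ of them in increasing order. For $\gamma>0$, the class $\mathcal R_\gamma$ consists of those $F$ with $F(1-)=0$ for which $1-F$ varies regularly at infinity with index $-1/\gamma$. Take integers $k=k_n<n$ with $k\to\infty$ and $k/n\to0$, powers $p=p_n>0$, and weights $w_i=w_{i,n}\ge0$, $1\le i\le k$, not all zero. Put $w_i=0$ for $i>k$. We are concerned with
\[
S_n=S_n(p)=\sum_{i=1}^k w_i\log^pX_{n+1-i,n}.
\]

The limit laws of unweighted extreme sums were found by Cs\"org\H o, Haeusler and Mason \cite{CHM}. Viharos \cite{V93,V95} extended this theory to weights of the form
\begin{equation}\label{J}
w_i=n\int_{(i-1)/n}^{i/n}J(s)\,ds,\qquad J(s)=s^\rho\bar\ell(s),
\end{equation}
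with $\bar\ell$ slowly varying at zero. The closest work to ours is that of Oluoch and Viharos \cite{OV}. They take a fixed $p$ and weights \eqref{J} with $\rho>-1/2$ and a smooth $\bar\ell$. They prove that $S_n$ is asymptotically normal for every $F\in\mathcal R_\gamma$, with a norming that depends on $F$ only through $\gamma$. If also $(\log n)/k^\eps\to0$ for some $0<\eps<\rho+1/2$, they show that $S_n$ can be centered at
\[
\mu_n=n\int_0^{k/n}J(s)\log^pQ(1-s)\,ds .
\]
Normality over the whole model is a special property: certain least-squares estimators have it and Hill's estimator does not \cite{CV}.

For L-statistics with regularly varying scores, Mason and Shorack \cite{MS} characterized the \emph{distributions} that give a normal limit; see \cite{BJP} for non-normal limits. Growing powers were studied for unweighted sums over the full sample in \cite{Sch,BBM,Bog,Jan}, where a transition from normal to stable limits occurs. Kevei, Oluoch and Viharos \cite{KOV} found such a transition for unweighted power sums of log-excesses. Here we characterize the \emph{weights and powers} that give a normal limit, with no structure imposed on either.

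Fix $F\in\mathcal R_\gamma$, and let $[F]$ be the set of $\tF\in\mathcal R_\gamma$ with $1-\tF(x)\sim1-F(x)$ as $x\to\infty$. We use the smoothed log-quantile function
\[
h(s)=\int_{-1/2}^{1/2}\log Q(1-se^u)\,du,\qquad 0<s<1/2 .
\]
It is strictly decreasing near zero, and it equals $\gamma\log(1/s)$ for the Pareto law. Put
\[
G(x)=h(x/n)^p,\qquad \nu(dx)=-dG(x)\ \text{ on }(0,2k],\qquad b_n=\gamma p\,h(1/n)^{p-1},
\]
and for a bounded measurable function $v$ on $[1,2k]$ let
\[
\|v\|^2=\int_1^{2k}\!\!\int_1^{2k}(x\wedge y)\,v(x)v(y)\,\nu(dx)\nu(dy).
\]
The dependence on $n$ is suppressed. The weights enter through their Borel means and the oscillation of these means:
\[
\hw(x)=\sum_{i\ge0}w_{i+1}e^{-x}\frac{x^i}{i!},\qquad
\omega_\eps(x)=\max_{y,z\in[xe^{-\eps},xe^\eps]}|\hw(y)-\hw(z)| .
\]
The norming sequence is $\sigma_n=\|\hw\|>0$. For $\tF\in[F]$ the centering sequence is
\[
B_n(\tF)=G(2k)\sum_{i=1}^kw_i+\int_1^{2k}\!\!\int_0^{\theta_{\tF}(x)}\hw(y)\,dy\,\nu(dx),
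\qquad \theta_{\tF}(x)=n\big(1-\tF(e^{h(x/n)})\big).
\]
Unspecified limits are taken as $n\to\infty$. Our conditions are these:

\medskip\noindent
(W1)\quad $p_n=O(\log n)$;

\smallskip\noindent
(W2)\quad $b_nw_{i,n}/\sigma_n\to0$ for every fixed $i$;

\smallskip\noindent
(W3)\quad $\lim_{\eps\downarrow0}\limsup_{n\to\infty}\|\omega_\eps\|/\sigma_n=0$.

\medskip
Condition (W2) says that no single extreme matters. Condition (W3) has the form of Darboux's criterion for Riemann integrability.

\begin{theorem}\label{t1}
For every $F\in\mathcal R_\gamma$ and all $k_n$, $p_n$, $w_{i,n}$ as above, the following are equivalent.

{\rm(a)} There are $A_n>0$ such that, whichever $\tF\in[F]$ is sampled, $(S_n-B_n)/A_n\dto N(0,1)$ for some constants $B_n$, which may depend on $\tF$.

{\rm(b)} Conditions {\rm(W1)--(W3)} hold.

\noindent In this case $A_n\sim\sigma_n$, and $(S_n-B_n(\tF))/\sigma_n\dto N(0,1)$ for every $\tF\in[F]$.
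\end{theorem}

For bounded powers the conditions do not depend on $F$. We thus obtain the exact class of weights having the property established in \cite{OV}.

\begin{corollary}\label{c1}
Let $p_n$ be bounded. There are $A_n>0$ such that $(S_n-B_n)/A_n\dto N(0,1)$ for every $F\in\mathcal R_\gamma$, with suitable $B_n=B_{n,F}$, if and only if {\rm(W2)} and {\rm(W3)} hold with $h(s)=\gamma\log(1/s)$.
\end{corollary}

The necessity in these statements refers to a common norming sequence. We do not characterize the general arrays for which each distribution admits its own norming. For the weights \eqref{J}, however, we can settle that question too. Whenever \eqref{J} is assumed below, $\rho>-1$ and $\bar\ell$ is any positive measurable slowly varying function. We write $j(x)=J(x/n)$.

\begin{proposition}\label{p1}
Assume $F\in\mathcal R_\gamma$, \eqref{J} and $\limsup p_n/\log n\le\rho+1/2$. Then {\rm(W1)--(W3)} hold and $\sigma_n\sim\|j\one_{[1,k]}\|$. For fixed $p$,
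\[
\frac{\sigma_n^2}{p^2\gamma^{2p}}\sim
\begin{cases}
\dfrac{2k\,J(k/n)^2\log^{2p-2}(n/k)}{(1+\rho)(1+2\rho)}, & \rho>-1/2,\\[3mm]
4\displaystyle\int_1^kJ(x/n)^2\log^{2p-2}(n/x)\,dx, & \rho=-1/2 .
\end{cases}
\]
\end{proposition}

The first formula is the one in \cite[Proposition 1]{OV}. Let $N(x)$, $x\ge0$, be a unit-rate Poisson process with points $\Gamma_1<\Gamma_2<\cdots$. Let $\widetilde\mu_n$ be defined like $\mu_n$, with $\log^pQ(1-s)$ replaced by its minimum with $G(1)$.

\begin{theorem}\label{t2}
Assume $F\in\mathcal R_\gamma$ and \eqref{J}.

{\rm(i)} There are $A_n>0$ and $B_n$ with $(S_n-B_n)/A_n\dto N(0,1)$ if and only if
\begin{equation}\label{thr}
\limsup_{n\to\infty}p_n/\log n\le\rho+1/2 .
\end{equation}

{\rm(ii)} Assume \eqref{thr}. Suppose either that $J$ is differentiable near zero with $sJ'(s)=O(J(s))$, or that $p_n$ is bounded and $\rho>-1/2$. Then $(S_n-\mu_n)/\sigma_n\dto N(0,1)$.

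{\rm(iii)} If $p_n/\log n\to\kappa$ with $\rho+1/2<\kappa<\infty$, then
\[
\frac{S_n-\widetilde\mu_n}{b_nJ(1/n)}\dto
Y_{\rho,\kappa}=\frac1{\rho+1}\int_0^\infty\big(N(x)^{\rho+1}-x^{\rho+1}\one_{\{x>1\}}\big)\frac{dx}{x^{\kappa+1}},
\]
and $Y_{\rho,\kappa}$ is neither constant nor normal.

{\rm(iv)} If $p_n/\log n\to\infty$, then
\[
\frac{\log n}{p_n}\log\frac{S_n}{w_1G(1)}\dto-\log\Gamma_1,
\]
and no affine normalization of $S_n$ has a non-degenerate limit.
\end{theorem}

The threshold \eqref{thr} involves neither $k_n$ nor $F$, and its boundary belongs to the normal regime. Part (ii) gives the conclusion of \cite[Theorem 1(ii)]{OV} without the growth condition on $k_n$ and without any smoothness of $\bar\ell$. For $\rho=0$ the limit in (iii) is stable with index $1/\kappa$, as for the unweighted sums mentioned above.

As in \cite{OV}, the sums yield estimators of $\gamma$. Put $\alpha_n=\sum_{i\le k}w_i\log^p(n/i)$ and $\widehat\gamma_n=(S_n/\alpha_n)^{1/p}$.

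\begin{corollary}\label{c2}
Assume $F\in\mathcal R_\gamma$, {\rm(W1)--(W3)} and $\inf p_n>0$. Write $B_n=B_n(F)$ and $\gamma_n=(B_n/\alpha_n)^{1/p}$. Then $\gamma_n\to\gamma$, $B_n/\sigma_n\to\infty$, and
\[
\frac{p_nB_n}{\gamma\sigma_n}(\widehat\gamma_n-\gamma_n)\dto N(0,1).
\]
\end{corollary}

\section{Examples}

We evaluate the conditions of Corollary \ref{c1} for two families outside \eqref{J}. From now on $C$ and $c$ are positive constants, independent of $n$, that may change from line to line. If $U$ is uniform on $(0,1)$ and independent of $N$, then
\begin{equation}\label{xi}
\hw(y)=\E w_{\lceil\xi_y\rceil},\qquad \xi_y=N(y)+U .
\end{equation}

\medskip\noindent{\bf Example 1.} Let $p$ be fixed and $w_i=k\int_{(i-1)/k}^{i/k}K$. Here $K\ge0$ is bounded and measurable, vanishes on $[1,\infty)$, and has a positive integral. {\it Conditions {\rm(W2)} and {\rm(W3)} hold if and only if $K$ agrees almost everywhere with a Riemann integrable function.} Almost everywhere continuity of the score is a classical sufficient condition for L-statistics \cite{St}; here it is also necessary.

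By \eqref{xi}, $\hw(kt)=\E K(\xi_{kt}/k)$. For fixed $t$, the density of $\xi_{kt}/k$ at $u$ is at most $C\sqrt ke^{-c\sqrt k|u-t|}$. So $\hw(kt)\to K(t)$ at Lebesgue points. Let $O_\eps(t)$ be the essential oscillation of $K$ on $(te^{-\eps},te^\eps)$. It follows that
\[
O_\eps(t)\le\liminf\omega_\eps(kt)\le\limsup\omega_\eps(kt)\le O_{2\eps}(t).
\]
Substitute $x=ks$, $y=kt$ in $\|\cdot\|^2$ and divide by $k\log^{2p-2}(n/k)$. The kernel is then dominated by $C(st)^{-3/4}$ and converges to a multiple of $(s\wedge t)/(st)$. Hence $\sigma_n\asymp\sqrt k\log^{p-1}(n/k)$, which gives (W2). Also, (W3) holds exactly when $\lim_{\eps\downarrow0}O_\eps=0$ almost everywhere, which is the stated property of $K$.

\medskip\noindent{\bf Example 2.} Let $p=1$ and keep every $l$-th extreme: $w_i=1$ if $i\le k$ and $l$ divides $i$, and $w_i=0$ otherwise, where $l=l_n\le k^{2/3}$. {\it Conditions {\rm(W2)} and {\rm(W3)} hold if and only if $l=o(\sqrt{k/\log k})$.}

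Here $\nu(dx)=\gamma\,dx/x$. Expansion in roots of unity gives
\[
\Big|\PP\{l\text{ divides }N(x)+1\}-\frac1l\Big|\le\frac2l\sum_{r\ge1}e^{-8xr^2/l^2}\le Cx^{-1/2}e^{-4x/l^2}.
\]
The right side, even after maximization over $[x/e,ex]$, has $\|\cdot\|^2\le C\log2l$. The cut-off at $k$ acts as the factor $\one_{\{x\le k\}}$, up to an error $O(e^{-ck^{1/3}})$, when $|x-k|\ge2k^{2/3}$. Therefore, for every $\eps_n\to0$,
\[
\big|\sigma_n-\|\one_{[1,k]}\|/l\big|+\|\omega_{\eps_n}\|\le C\sqrt{\log2l}+o(\sqrt k/l),\qquad \|\one_{[1,k]}\|\asymp\sqrt k .
\]
So both conditions hold if $l^2\log2l=o(k)$.

Otherwise $l\to\infty$ and $\sigma_n^2\le C\log l$ along a subsequence. Fix $\eps\in(0,1)$ and let $l^{5/4}\le x\le l^{4/3}$. The interval $[xe^{-\eps},xe^\eps]$ contains a multiple of $l$, where $\hw\ge cx^{-1/2}$. It also contains a point halfway between two multiples, where $\hw=O(e^{-cl^{2/3}})$. Thus $\|\omega_\eps\|^2\ge c\log l$ for large $n$, with $c$ independent of $\eps$, and (W3) fails.

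\section{Proofs}

Inequalities are asserted for large $n$. We use the uniform convergence theorem, Potter's bounds, Karamata's theorem and asymptotic inversion \cite[Theorems 1.2.1, 1.5.6, 1.5.11, 1.5.12]{BGT}. They give, as $s\downarrow0$,
\begin{equation}\label{h}
\begin{gathered}
-sh'(s)=\log\frac{Q(1-se^{-1/2})}{Q(1-se^{1/2})}\to\gamma,\qquad h(s)\sim\gamma\log\frac1s,\\
h(s)-\log Q(1-s)\to0,\qquad 1-F(e^{h(s)})\sim s .
\end{gathered}
\end{equation}
Here $h$ is locally absolutely continuous, and the first formula specifies the version of $h'$.

For $0\le u\le 2k$ put $V(u)=\int_{u\vee1}^{2k}v\,d\nu$, and let
\[
\Lambda[v]=\int_1^{2k}v(x)(N(x)-x)\,\nu(dx)=\int_0^{2k}V(u)\,d(N(u)-u).
\]
Then $\Var\Lambda[v]=\int V^2=\|v\|^2$. So $\|\cdot\|$ is a seminorm, and it is monotone on non-negative functions. For $v\ge0$ and $1\le M\le2k$,
\begin{equation}\label{norm}
\begin{gathered}
\sqrt M\int_M^{2k}v\,d\nu\le\|v\|\le\int_1^{2k}\sqrt x\,v\,d\nu,\\
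\int_1^{2k}v\,d\nu\le\|v\one_{[1,M]}\|+M^{-1/2}\|v\| .
\end{gathered}
\end{equation}
The symbol $q(x)$ stands for any function $C\exp(C\log^2(2+x))$.

\begin{lemma}\label{l1}
The measure $\nu$ has a density $m(x)/x$ with $m(x)\sim\gamma p\,h(x/n)^{p-1}$ uniformly on $(0,2k]$. Moreover, $m(y)\le2m(x)$ for $k/4\le x\le y\le2k$. Under {\rm(W1)}:

{\rm(i)} $m(x)\sim b_nx^{-p/\log n}$ uniformly on compact subsets of $(0,\infty)$;

{\rm(ii)} $1/q(x)\le m(x)/b_n\le q(x)$ on $[1,2k]$;

{\rm(iii)} if $p/\log n\to\kappa$ and $\delta>0$, then $m(x)\le2b_nx^{-\kappa+\delta}$ and $G(x)\le G(1)x^{-\kappa+\delta}$ on $[1,2k]$, while $m(x)\le2b_nx^{-\kappa-\delta}$ on $(0,1]$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{h}. By \eqref{h} we also have, uniformly on $(0,2k]$,
\begin{equation}\label{der}
\frac{d\log h(x/n)}{d\log x}=-\frac{1+o(1)}{\log(n/x)}=o(1).
\end{equation}
Multiply by $p-1$ or $p$ and integrate. This yields the other claims. For (ii), use $\log n/\log(n/x)\le1+\log x$ on $[1,2k]$.
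\end{proof}

Put $W(z)=\int_0^zw_{\lceil u\rceil}du$, so that $\E W(N(y))=\int_0^y\hw$. Call a sequence $\theta=\theta_n$ of non-decreasing maps $(0,2k]\to(0,\infty)$ \emph{admissible} if $\sup_x|\theta(x)/x-1|\to0$. Define
\[
T[\theta]=\int_0^{2k}W(N(\theta(x)))\,\nu(dx).
\]

\begin{lemma}\label{l2}
{\rm(i)} If $\tF\in[F]$, then $\theta_{\tF}$ is admissible. A sample from $\tF$ can be coupled with $N$ so that $S_n=W(k)G(2k)+T[\theta_{\tF}]$ with probability tending to one.

{\rm(ii)} If statement {\rm(a)} of Theorem \ref{t1} holds, then for every admissible $\theta$ there are $c_n$ with $(T[\theta]-c_n)/A_n\dto N(0,1)$.
\end{lemma}

\begin{proof}
(i) Admissibility follows from \eqref{h}. Write $X_i=\widetilde Q(1-U_i)$, where $\widetilde Q$ is the quantile function of $\tF$ and the $U_i$ are uniform. Then
\[
S_n=\int_0^\infty W\big(\#\{i\le n:\log^pX_i>z\}\big)\,dz .
\]
For $z=G(x)$ the count equals $\#\{i:nU_i<\theta_{\tF}(x)\}$. For $z\le G(2k)$ it is at least $k$, with probability tending to one.

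The total variation distance between the binomial $(n,3k/n)$ and Poisson $(3k)$ laws is at most $3k/n$ \cite{BH}. Given their number, the points of either process in $[0,3k]$ are independent and uniform. So the $nU_i$ and the $\Gamma_i$ can be made to coincide in $[0,3k]$ with probability tending to one.

(ii) Take for $c_n$ a median of $T[\theta]$. It suffices to find, in any subsequence, a further subsequence along which convergence holds with some centering. Choose it so sparse that the intervals $[n^{-2},2k_n/n]$ are disjoint, and that the function $\vartheta(s)=\theta_n(ns)/n$ is non-decreasing and below $1$ on their union. In a gap $(a,a')$ between two consecutive intervals put $\vartheta(s)=(s\vee\vartheta(a))\wedge\vartheta(a')$. Then $\vartheta$ is non-decreasing on some $(0,s_1]$, and $\vartheta(s)\sim s$ as $s\downarrow0$.

Define $1-\tF(e^{h(s)})=\vartheta(s-)$ for $s\le s_1$, and $\tF=0$ below $e^{h(s_1)}$. Then $\tF\in[F]$. Along the subsequence, $\theta_{\tF}=\theta_n$ at all but countably many points of $[1/n,2k]$. Hence $T[\theta_{\tF}]=T[\theta]$ on the event $\{N(2/n)=0\}$, whose probability tends to one. Now apply (i) and (a).
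\end{proof}

We need two standard facts on Poisson processes \cite[Chapters 18 and 20]{LP}. The first is the Harris--FKG inequality: two increasing events, or two decreasing events, are non-negatively correlated. The second is the Fock space formula, which for square integrable $f(N(x))$ and $g(N(y))$ reads
\[
\Cov\big(f(N(x)),g(N(y))\big)=\sum_{r\ge1}\frac{(x\wedge y)^r}{r!}\,\E\Delta^rf(N(x))\,\E\Delta^rg(N(y)).
\]
Here $\Delta f(z)=f(z+1)-f(z)$. In particular,
\begin{equation}\label{cov}
\Cov\big(f(N(y)),N(x)\big)=(x\wedge y)\,\E\Delta f(N(y)),\qquad \E\Delta W(N(y))=\hw(y).
\end{equation}
By the Cauchy--Schwarz inequality, the formula also shows that the correlation of $f(N(x))$ and $g(N(y))$ is at most $(x\wedge y)/\sqrt{xy}$ in absolute value; compare \cite{DKS}.

\begin{lemma}\label{l3}
{\rm(i)} Let $\theta$ be admissible and $u(x)^2=\theta(x)^{-1}\Var f_x(N(\theta(x)))$, where $f_x(z)$ is jointly measurable and $u$ is bounded. Then
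\[
\Var\int_1^{2k}f_x(N(\theta(x)))\,\nu(dx)\le2\|u\|^2 .
\]

{\rm(ii)} If $\Var Y_n=O(a_n^2)$ and $Y_n-c_n=o_{\PP}(a_n)$ for some constants $c_n$, then $\Cov(Y_n,\Lambda[v_n])=o(a_n\|v_n\|)$ for all bounded $v_n\ge0$.
\end{lemma}

\begin{proof}
Part (i) follows from the correlation bound and $\theta(x)\le2x$. In (ii), $(Y_n-c_n)/a_n$ is bounded in $L^2$, so it tends to zero in $L^{4/3}$. By \eqref{norm}, $\sup V\le\|v\|$ for $v\ge0$. Hence $\E\Lambda[v]^4=3\|v\|^4+\int V^4\le4\|v\|^4$, and H\"older's inequality applies.
\end{proof}

Introduce the local averages
\[
D(y)=\frac{W(y+\sqrt y)-W(y)}{\sqrt y},\qquad D_\eps(x)=\max_{xe^{-\eps}\le y\le xe^\eps}D(y).
\]
For $y\ge1/2$ and integers $i\ge0$ with $|i-y|\le\sqrt y+1$, we have $\PP\{N(y)=i\}\ge c/\sqrt y$. Therefore
\begin{equation}\label{D}
D(y)\le C\hw(y),\qquad y\ge1/2 .
\end{equation}
Covering the interval between $y$ and $z$ by successive intervals $[u,u+\sqrt u]$, we get, for $y\ge8$ and $|z-y|\le y^{2/3}$,
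\begin{equation}\label{cover}
|W(z)-W(y)|\le2(\sqrt y+|z-y|)\max_{|u-y|\le y^{2/3}}D(u).
\end{equation}
Let $E_y=\{|N(y)-y|\le y^{2/3}\}$, so that $\PP(E_y^c)\le2e^{-cy^{1/3}}$. Put $\eta(y)=\max_{|z-y|\le y^{2/3}}|\hw(z)-\hw(y)|$.

The next lemma is Tauberian. The link between Borel means and averages over windows of length $\sqrt y$ is classical \cite{Bi}. We need a version that is uniform in the weights, and we prove it by Karamata's Laplace transform method.

\begin{lemma}\label{l4}
For each $\delta>0$ there is a $K$ such that, for all non-negative weights and all $y\ge K$,
\[
\big\|\big(W(N(y))-W(y)-\hw(y)(N(y)-y)\big)\one_{E_y}\big\|_{L^2}\le\sqrt y\,\big(\delta\hw(y)+K\eta(y)\big).
\]
\end{lemma}

\begin{proof}
Suppose not. Then for each integer $K\ge8$ there are weights and a $y\ge K$ that violate the inequality. Normalize them by $\hw(y)=1$, and let $K\to\infty$. By \eqref{D} and \eqref{cover}, the variable inside the norm is bounded in modulus by
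\begin{equation}\label{dom}
C(\sqrt y+|N(y)-y|)(1+\eta(y)).
\end{equation}
Thus $K\eta(y)\le C(1+\eta(y))$, and so $\eta(y)\to0$.

Consider the probability measure with mass $w_{i+1}\PP\{N(y)=i\}$ at $(i-y)/\sqrt y$. Its moment generating function at $t$ is
\[
\hw(z)\exp(z-y-t\sqrt y),\qquad z=ye^{t/\sqrt y},
\]
and this tends to $e^{t^2/2}$. So these measures converge weakly to $N(0,1)$. By the local limit theorem for the Poisson law, the measures with mass $w_{i+1}/\sqrt y$ at $(i-y)/\sqrt y$ converge vaguely to Lebesgue measure. Hence $(W(y+t\sqrt y)-W(y))/\sqrt y\to t$, locally uniformly in $t$.

The variable inside the norm, divided by $\sqrt y$, therefore tends to zero in probability. By \eqref{dom} it does so in $L^2$. But its norm exceeds $\delta$, a contradiction.
\end{proof}

To treat both directions of Theorem \ref{t1} at once, we state three hypotheses on a general sequence $A_n>0$:

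\medskip\noindent
(H1)\quad (W1) holds, and $b_nw_i=o(A_n)$ for every fixed $i$;

\smallskip\noindent
(H2)\quad $\|D_{\eps_n}\|=O(A_n)$ whenever $\eps_n\to0$;

\smallskip\noindent
(H3)\quad $\|\omega_{\eps_n}\|=o(A_n)$ whenever $\eps_n\to0$.

\medskip\noindent
For $A_n=\sigma_n$, (H3) is equivalent to (W3), since $\omega_\eps$ increases with $\eps$. Put
\[
\zeta(y)^2=y^{-1}\Var W(N(y)),\qquad r(y)^2=y^{-1}\Var\big(W(N(y))-\hw(y)N(y)\big).
\]
By \eqref{cov}, $\zeta^2=\hw^2+r^2$.

\begin{lemma}\label{l5}
Assume {\rm(H1)} and {\rm(H2)}, and let $\theta$ be admissible. Then:

{\rm(i)} $\int_0^1W(N(\theta(x)))\,\nu(dx)=o_{\PP}(A_n)$;

{\rm(ii)} $\|\one_{[1,M]}\,\zeta\circ\theta\|=o(A_n)$ for every fixed $M$, and $\|\zeta\circ\theta\|=O(A_n)$;

{\rm(iii)} if {\rm(H3)} also holds, then $\|r\circ\theta\|=o(A_n)$.
\end{lemma}

\begin{proof}
The integral in (i) is at most $W(N(2))\,\nu([\Gamma_1/2,1])=o_{\PP}(A_n/b_n)\,O_{\PP}(b_n)$.

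For $6\le i\le k$ and $y\in[i-2,i-1]$ we have $w_i\le\sqrt yD(y)$. So \eqref{norm} gives $w_i\nu([i-2,i-1])\le2\|D\|=O(A_n)$. With Lemma \ref{l1}(ii) and (H1) we obtain
\begin{equation}\label{grow}
W(z)\le q(z)A_n/b_n,\qquad z\ge0 .
\end{equation}
By (H1), \eqref{grow} and dominated convergence, $\|W(N(2M))\|_{L^2}=o(A_n/b_n)$. Since $\|\one_{[1,M]}\|=O(b_n)$, the first claim of (ii) follows. It remains true for some $M=M_n\to\infty$, which we now fix.

Let $\tau(y)=\|(W(N(y))-W(y))\one_{E_y^c}\|_{L^2}$. We have $\E q(N(y))^4\le q(y)$, with a larger constant on the right. So \eqref{grow} and H\"older's inequality give $\tau(y)\le q(y)e^{-cy^{1/3}}A_n/b_n$. By \eqref{norm} and Lemma \ref{l1}(ii),
\[
\|\one_{(M_n,2k]}\,\tau\circ\theta\|\le A_n\int_{M_n}^\infty q(x)e^{-cx^{1/3}}dx=o(A_n).
\]

There is a sequence $\eps_n\to0$ such that $|\log(u/x)|\le\eps_n$ whenever $x>M_n$ and $|u-\theta(x)|\le\theta(x)^{2/3}$. For $x>M_n$, \eqref{cover} then gives
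\[
\zeta(\theta(x))\le CD_{\eps_n}(x)+\tau(\theta(x)),
\]
which completes (ii). For such $x$ and any $\delta>0$, Lemma \ref{l4} gives
\[
r(\theta(x))\le2\delta\,\hw(\theta(x))+K\omega_{\eps_n}(x)+\tau(\theta(x)).
\]
Since $r\le\zeta$ and $\hw\le\zeta$, we get $\limsup\|r\circ\theta\|/A_n\le C\delta$, with $C$ independent of $\delta$. This proves (iii).
\end{proof}

\begin{lemma}\label{l6}
Assume {\rm(H1)--(H3)}, and let $\theta$ be admissible. Then $\sigma_n=O(A_n)$,
\[
T[\theta]=\int_1^{2k}\E W(N(\theta(x)))\,\nu(dx)+\Lambda[\hw]+o_{\PP}(A_n),
\]
and $\E\exp(it\Lambda[\hw]/A_n)=\exp(-t^2\sigma_n^2/(2A_n^2))+o(1)$ for each $t$.
\end{lemma}

\begin{proof}
Lemma \ref{l5}(ii) for the identity map, together with \eqref{norm}, gives $\sigma_n=O(A_n)$ and $\int_1^{2k}\hw\,d\nu=o(A_n)$. For $v=\hw$ the latter means $\sup V=o(A_n)$. The logarithm of the characteristic function is
\[
\int\Big(e^{itV/A_n}-1-\frac{itV}{A_n}\Big)du=-\frac{t^2\sigma_n^2}{2A_n^2}+O\Big(\frac{\sigma_n^2\sup V}{A_n^3}\Big),
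\]
which proves the last claim.

Write $y=\theta(x)$, $\bar N(x)=N(x)-x$ and $\eps_n=\sup|\log(\theta(x)/x)|$. Then
\begin{align*}
W(N(y))-\E W(N(y))-\hw(x)\bar N(x)
={}&\big[W(N(y))-\E W(N(y))-\hw(y)\bar N(y)\big]\\
&+(\hw(y)-\hw(x))\bar N(y)+\hw(x)(\bar N(y)-\bar N(x)).
\end{align*}
Integrate over $[1,2k]$ with respect to $\nu$. The three resulting terms are centered. By Lemma \ref{l3}(i), the first two have variances at most $2\|r\circ\theta\|^2$ and $2\|\omega_{\eps_n}\|^2$. The covariance of $\bar N(\theta(x))-\bar N(x)$ and $\bar N(\theta(x'))-\bar N(x')$ is at most $C\eps_n(x\wedge x')$ in modulus. So the third has variance at most $C\eps_n\sigma_n^2$. All three variances are $o(A_n^2)$, and Lemma \ref{l5}(i) handles the integral over $(0,1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
Passing to subsequences, assume $p/\log n\to\kappa\le\rho+1/2$. Potter's bounds give, for each $\delta>0$,
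\begin{equation}\label{potter}
j(u)\le2j(y)\max\{(u/y)^{\rho+\delta},(u/y)^{\rho-\delta}\},\qquad 0<u,y\le4k .
\end{equation}
By \eqref{xi}, $\hw(y)=\E[j(\xi_y);\xi_y\le k]$. For each $a>-1$ we have $\sup_{y\ge1/2}\E(\xi_y/y)^a<\infty$, and $\xi_y/y\to1$ in probability as $y\to\infty$. Hence $\hw\le Cj$ on $[1/2,4k]$. By uniform integrability, for each $\delta>0$ there is also an $M$ such that
\begin{equation}\label{wj}
|\hw(y)-j(y)\one_{\{y\le k\}}|\le\delta j(y)\quad\text{if } M\le y\le4k\text{ and } |y-k|\ge2k^{2/3}.
\end{equation}
By \eqref{wj} and Lemma \ref{l1}(i), for a suitable $M$ and every $M'>M$,
\[
\liminf\frac{\sigma_n^2}{b_n^2j(1)^2}\ge\frac14\int_M^{M'}\!\!\int_M^{M'}(x\wedge y)(xy)^{-3/2}dx\,dy .
\]
The right side diverges as $M'\to\infty$. Thus
\begin{equation}\label{small}
b_nj(1)=o(\sigma_n),\qquad \|j\one_{[1,M]}\|=o(\sigma_n)\ \text{ for every fixed }M.
\end{equation}
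Since $w_i=O(j(1))$ for fixed $i$, (W2) follows.

For an interval $I\subset[k/2,2k]$ of length $|I|$, Lemma \ref{l1}, \eqref{norm} and \eqref{wj} give
\begin{equation}\label{edge}
\|j\one_I\|\le\int_I\sqrt x\,j\,d\nu\le C\frac{|I|}k\sqrt k\int_{k/4}^{k/2}\hw\,d\nu\le C\frac{|I|}k\sigma_n .
\end{equation}
From \eqref{wj}--\eqref{edge} we get $\|j\|=O(\sigma_n)$ and $\|\hw-j\one_{[1,k]}\|=o(\sigma_n)$.

Let $\eps_n\to0$. Then $\omega_{\eps_n}\le Cj$ on $[1,2k]$. By \eqref{wj}, $\omega_{\eps_n}\le3\delta j$ outside $[1,2M]$ and outside an interval of length $o(k)$ around $k$. So \eqref{small} and \eqref{edge} yield (W3).

Finally let $p$ be fixed, so that $m(x)\sim p\gamma^p\log^{p-1}(n/x)$ uniformly. If $\rho>-1/2$, substitute $x=ks$, $y=kt$ and use dominated convergence with
\[
\int_0^1\!\!\int_0^1(s\wedge t)(st)^{\rho-1}ds\,dt=\frac2{(1+\rho)(1+2\rho)} .
\]
If $\rho=-1/2$, put $f(u)=e^{u/2}j(e^u)\log^{p-1}(ne^{-u})$. Then
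\[
\frac{\sigma_n^2}{p^2\gamma^{2p}}\sim\int_0^{\log k}\!\!\int_0^{\log k}e^{-|u-u'|/2}f(u)f(u')\,du\,du' .
\]
The ratio $f(u')/f(u)$ is at most $Ce^{|u-u'|/4}$ and tends to one uniformly for bounded $u-u'$. In particular, bounded neighborhoods of the two endpoints carry a vanishing share of $\int f^2$. So the double integral is asymptotic to $4\int_0^{\log k}f^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Assume (b). By \eqref{D}, $D_\eps\le C(\hw+\omega_\eps)$ on $[1,2k]$ for small $\eps$. Hence (H1)--(H3) hold with $A_n=\sigma_n$. Lemmas \ref{l2}(i) and \ref{l6} give $(S_n-B_n(\tF))/\sigma_n\dto N(0,1)$ for each $\tF\in[F]$.

Now assume (a). By Lemma \ref{l2}(ii), every $T[\theta]/A_n$ with $\theta$ admissible is asymptotically standard normal after centering. We shall derive (H1)--(H3). Lemma \ref{l6} then forces $\sigma_n/A_n\to1$, and (b) follows. Write $T=T[\mathrm{id}]$.

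\smallskip
{\it Step 1: {\rm(W1)} holds.} Otherwise $p/\log n\to\infty$ along a subsequence. Along it, define $\theta$ on $[1/n,2k]$ by $G(\theta(x))=2G(x)$, and extend it linearly to the origin. On $[1/n,2k]$,
\[
h(\theta(x)/n)-h(x/n)=(2^{1/p}-1)h(x/n)=O(p^{-1}\log n)\to0
\]
uniformly, so $\theta$ is admissible by \eqref{h}. On the event $\{N(1/n)=0,\ N(\theta(2k))\ge k\}$, whose probability tends to one, a change of variables gives
\[
2T[\theta]=T-W(k)\,\nu((\theta(2k),2k]).
\]
So $T[\theta]$ and $T$ cannot share the norming $A_n$, a contradiction.

\smallskip
{\it Step 2: {\rm(H1)} holds.} Otherwise let $i$ be the smallest index for which $b_nw_i/A_n\not\to0$. Pass to a subsequence on which $b_nw_i\ge\delta A_n$. We have $T=\sum_lw_l\,\nu([\Gamma_l,2k])$. Replace $\Gamma_1,\dots,\Gamma_i$ by a conditionally independent copy $\Gamma_1',\dots,\Gamma_i'$, given the later points. This produces a variable $T'$ with the same law as $T$. By the minimality of $i$ and Lemma \ref{l1}(i),
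\[
T-T'=w_i\big(G(\Gamma_i)-G(\Gamma_i')\big)+o_{\PP}(A_n).
\]
Given $\Gamma_{i+1}$, each of $\Gamma_i$ and $\Gamma_i'$ is the maximum of $i$ uniform points in $(0,\Gamma_{i+1})$. So for $t>0$ the event $\{\Gamma_i<e^{-t},\ \Gamma_i'>1\}$ has probability at least $ce^{-it}$. On this event, $G(\Gamma_i)-G(\Gamma_i')\ge(1+o(1))b_nt$ by Lemma \ref{l1}(i). With $Z$ standard normal, it follows that
\[
ce^{-it}\le\liminf\PP\{T-T'>\delta tA_n/2\}\le2\PP\{|Z|\ge\delta t/4\}.
\]
This is false for large $t$.

\smallskip
{\it Step 3: if $\theta_1$ and $\theta_2$ are admissible, then $T[\theta_1]-T[\theta_2]-c_n=o_{\PP}(A_n)$ for some constants $c_n$.} Let $\lambda$ be the average of the images of $\nu$ under $\theta_1$ and $\theta_2$, and put
\[
\theta(x)=\inf\{y>0:\lambda((y,\infty))\le\nu((x,2k])\}.
\]
As $\nu$ has no atoms and has infinite mass, $\theta$ maps $\nu$ to $\lambda$. If both $\theta_1(x)/x$ and $\theta_2(x)/x$ lie in $[e^{-\eps},e^\eps]$ for all $x$, then
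\[
\nu((ye^\eps,2k])\le\lambda((y,\infty))\le\nu((ye^{-\eps},2k]),
\]
so $\theta(x)/x$ lies there too. Thus $\theta$ is admissible and $T[\theta]=(T[\theta_1]+T[\theta_2])/2$.

Let $(Z_1,Z_2)$ be any subsequential limit in law of the centered pair $(T[\theta_1],T[\theta_2])/A_n$. Each of $Z_1$, $Z_2$ and $(Z_1+Z_2)/2$ is normal with variance one. By the parallelogram law, $\Var(Z_1-Z_2)=0$. This proves the claim.

\smallskip
The last two steps use the following observation. For a continuous function $f$, the smallest maximizer of $f$ on $[xe^{-\eps},xe^\eps]$ is non-decreasing in $x$. Indeed, if the order were reversed for some $x<x'$, both points would lie in both intervals. Both would then maximize $f$ on the first interval, contradicting the choice of the smallest. So for $\eps=\eps_n\to0$ the smallest maximizers, and likewise the smallest minimizers, form admissible sequences.

\smallskip
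{\it Step 4: {\rm(H2)} holds.} Let $\eps_n\to0$, let $\theta$ be the smallest maximizer of $D$, and put $v=D\circ\theta=D_{\eps_n}$. Suppose that $\|v\|/A_n\to\infty$ along a subsequence. Define
\[
f_y(z)=W\big((z\vee y)\wedge(y+\sqrt y)\big)-W(y),\qquad
Y=\int_1^{2k}f_{\theta(x)}(N(\theta(x)))\,\nu(dx).
\]
Both $f_y$ and $W-f_y$ are non-decreasing. So $Y$ and $T[\theta]-Y$ are increasing functionals of $N$. Let $a$ and $a'$ be their medians. By the Harris--FKG inequality, for $t\ge0$,
\begin{align*}
\PP\{T[\theta]\ge a+a'+t\}&\ge\tfrac12\PP\{Y\ge a+t\},\\
\PP\{T[\theta]\le a+a'-t\}&\ge\tfrac12\PP\{Y\le a-t\}.
\end{align*}
The case $t=0$ shows that $T[\theta]-a-a'=O_{\PP}(A_n)$. The general case then gives $Y-a=O_{\PP}(A_n)=o_{\PP}(\|v\|)$.

Since $0\le f_y\le\sqrt yD(y)$, Lemma \ref{l3}(i) gives $\Var Y\le2\|v\|^2$. So $\Cov(Y,\Lambda[v])=o(\|v\|^2)$ by Lemma \ref{l3}(ii). On the other hand, the increments $\Delta f_y(i)$ sum to $\sqrt yD(y)$ and vanish unless $|i-y|\le\sqrt y+1$. Hence $\E\Delta f_y(N(y))\ge cD(y)$, and \eqref{cov} gives $\Cov(Y,\Lambda[v])\ge c\|v\|^2$. This is a contradiction.

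\smallskip
{\it Step 5: {\rm(H3)} holds.} Let $\eps_n\to0$. Let $\theta^+$ and $\theta^-$ be the smallest maximizer and minimizer of $\hw$, so that $\omega:=\omega_{\eps_n}=\hw\circ\theta^+-\hw\circ\theta^-$. Put
\[
Y=\int_1^{2k}\big[W(N(\theta^+(x)))-W(N(\theta^-(x)))\big]\,\nu(dx).
\]
By Step 3 and Lemma \ref{l5}(i), $Y-c_n=o_{\PP}(A_n)$. By Lemmas \ref{l3}(i) and \ref{l5}(ii), $\Var Y=O(A_n^2)$. Hence $\Cov(Y,\Lambda[\omega])=o(A_n\|\omega\|)$. But \eqref{cov} and the Cauchy--Schwarz inequality give
\begin{align*}
\Cov(Y,\Lambda[\omega])
&\ge\int_1^{2k}\!\!\int_1^{2k}(x\wedge y)\big[e^{-\eps_n}\hw(\theta^+(x))-e^{\eps_n}\hw(\theta^-(x))\big]\omega(y)\,\nu(dx)\nu(dy)\\
&\ge\|\omega\|^2-C\eps_n\|\hw\circ\theta^+\|\,\|\omega\| .
\end{align*}
Since $\|\hw\circ\theta^+\|=O(A_n)$ by Lemma \ref{l5}(ii), we conclude that $\|\omega\|=o(A_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
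Let $\theta=\theta_F$ and $\tW(y)=\int_0^{y\wedge k}j$. The functions $\tW$ and $W$ agree at the integers. Fubini's theorem gives
\begin{equation}\label{mu}
\widetilde\mu_n=W(k)G(2k)+\int_1^{2k}\tW\circ\theta\,d\nu,\qquad
\mu_n=\widetilde\mu_n+\int_0^1\tW\circ\theta\,d\nu .
\end{equation}
For $a>0$ and $y\ge1/2$ we have $\|(N(y)/y)^a-1\|_{L^2}\le C_ay^{-1/2}$. Integrating \eqref{potter} therefore yields
\begin{equation}\label{L2}
\|W(N(y))-\tW(y)\|_{L^2}\le C\sqrt y\,j(y),\qquad 1/2\le y\le4k .
\end{equation}
Below, $\delta>0$ is a sufficiently small constant.

\smallskip
(iii) By Lemma \ref{l2}(i) and \eqref{mu}, with probability tending to one,
\[
\frac{S_n-\widetilde\mu_n}{b_nj(1)}=\int_0^{2k}\frac{W(N(\theta(x)))-\tW(\theta(x))\one_{\{x>1\}}}{j(1)}\,\frac{m(x)}{b_n}\,\frac{dx}x .
\]
By Karamata's theorem, $\tW(y)/j(1)\to y^{\rho+1}/(\rho+1)$ locally uniformly. The integrand vanishes for $x<1\wedge(\Gamma_1/2)$. So, by Lemma \ref{l1}(i) and bounded convergence, the integral over $(0,M]$ converges almost surely to the corresponding part of $Y_{\rho,\kappa}$.

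By \eqref{L2}, \eqref{potter} and Lemma \ref{l1}(iii), the rest has $L^1$-norm at most $C\int_M^\infty x^{\rho-\kappa-1/2+2\delta}dx$. This tends to zero as $M\to\infty$. The same bound holds for the tail of $Y_{\rho,\kappa}$, so the convergence follows.

Next, $Y_{\rho,\kappa}=Y'+(\rho+1)^{-1}\int_{\Gamma_1}^{\Gamma_2}x^{-\kappa-1}dx$, where $Y'$ depends only on $\Gamma_2,\Gamma_3,\dots$. Hence
\[
Y_{\rho,\kappa}\ge Y'+(\rho+1)^{-1}\Gamma_2^{-\kappa}\log(\Gamma_2/\Gamma_1).
\]
The logarithm is a standard exponential variable independent of $(Y',\Gamma_2)$. So $\PP\{Y_{\rho,\kappa}>t\}\ge ce^{-Ct}$ for $t\ge0$, which excludes constant and normal laws.

\smallskip
(iv) By \eqref{h}, $\log X_{n,n}-h(1/n)\dto-\gamma\log\Gamma_1$. Therefore
\begin{equation}\label{max}
(\log n)\log\frac{\log X_{n,n}}{h(1/n)}\dto-\log\Gamma_1 .
\end{equation}
Put $p'=\kappa\log n$ with $\kappa=\rho+2$. For this power, \eqref{mu}, \eqref{potter} and Lemma \ref{l1}(iii) show that $\widetilde\mu_n=O(j(1)h(1/n)^{p'})$, and $b_n\sim\kappa h(1/n)^{p'}$. Also $w_1\sim j(1)/(\rho+1)$. Since $p\ge p'$, part (iii) and \eqref{max} give
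\[
1\le\frac{S_n(p)}{w_1\log^pX_{n,n}}\le\frac{S_n(p')}{w_1\log^{p'}X_{n,n}}=O_{\PP}(1).
\]
With \eqref{max} this proves the stated convergence.

Consequently the quantile function $z_n$ of $S_n$ satisfies $z_n(u)/z_n(v)\to0$ for $u<v$. So for all $u<v<v'$,
\[
\frac{z_n(v')-z_n(v)}{z_n(v)-z_n(u)}\to\infty .
\]
A non-degenerate affine limit would make this ratio converge to a finite limit for some such triple.

\smallskip
(i) Sufficiency follows from Proposition \ref{p1} and Theorem \ref{t1}. If \eqref{thr} fails, then (iii) or (iv) applies along a subsequence. The convergence of types theorem then excludes a normal limit.

\smallskip
(ii) We show that $\mu_n-B_n(F)=o(\sigma_n)$, and may assume $p/\log n\to\kappa\le\rho+1/2$. By \eqref{mu},
\[
\mu_n-B_n(F)=\int_0^1\tW\circ\theta\,d\nu-\int_1^{2k}\beta\circ\theta\,d\nu,\qquad \beta(y)=\E\tW(N(y))-\tW(y).
\]
By \eqref{potter}, Lemma \ref{l1}(iii) and \eqref{small}, the first integral is at most
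\[
Cb_nj(1)\int_0^1x^{\rho-\kappa-2\delta}dx=o(\sigma_n).
\]
By \eqref{L2}, $|\beta(y)|\le C\sqrt yj(y)$. So, by \eqref{small} and \eqref{edge}, bounded intervals and intervals of length $o(k)$ around $k$ contribute $o(\sigma_n)$ to the second integral.

It remains to treat large $y$ with $|y-k|\ge2k^{2/3}$. On $E_y$, the points $N(y)$ and $y$ then lie on the same side of $k$. Subtract the centered term $j(y)\one_{\{y\le k\}}(N(y)-y)$ inside the expectation defining $\beta$. Using \eqref{L2} on $E_y^c$, we get
\[
|\beta(y)|\le\E\Big[\Big|\int_y^{N(y)}(j(u)-j(y))\,du\Big|;E_y\Big]+C\sqrt y\,j(y)e^{-cy^{1/3}} .
\]
If $sJ'(s)=O(J(s))$, this is at most $Cj(y)$. In that case we are done, because $\int_1^{2k}j\,d\nu=o(\sigma_n)$ by \eqref{norm}, \eqref{small} and $\|j\|=O(\sigma_n)$.

In general the bound is $o(\sqrt yj(y))$ as $y\to\infty$, by the uniform convergence theorem. If $p$ is bounded and $\rho>-1/2$, then \eqref{der} and \eqref{potter} give
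\[
\int_1^{2k}\sqrt x\,j\,d\nu\le C\sqrt k\,j(k)m(k)=O(\sigma_n).
\]
This finishes the second case.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Necessity is Theorem \ref{t1} for the Pareto law. For bounded $p$ and any $F\in\mathcal R_\gamma$, Lemma \ref{l1} gives $m(x)\sim p\gamma^p\log^{p-1}(n/x)$ uniformly on $(0,2k]$. So $b_n$ and the norms of non-negative functions are asymptotic to their Pareto values. Conditions (W2) and (W3) thus carry over to $F$, and Theorem \ref{t1} gives sufficiency.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
By the strong law, $\sup_i|\log(\Gamma_i/i)|<\infty$ almost surely. The coupling of Lemma \ref{l2} and the relation $\log Q(1-s)\sim\gamma\log(1/s)$ then show that
\[
\max_{i\le k}\Big|\frac{\log X_{n+1-i,n}}{\log(n/i)}-\gamma\Big|=o_{\PP}(1).
\]
The estimator $\widehat\gamma_n$ is a weighted power mean of these ratios, so it tends to $\gamma$ in probability. Since $S_n\ge0$ and $(S_n-B_n)/\sigma_n\dto N(0,1)$, we must have $B_n/\sigma_n\to\infty$. As $\inf p_n>0$, the mean value theorem gives
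\[
\frac{\widehat\gamma_n}{\gamma_n}-1=\Big(\frac{S_n}{B_n}\Big)^{1/p}-1=(1+o_{\PP}(1))\frac{S_n-B_n}{pB_n}.
\]
This implies $\gamma_n\to\gamma$ and the asserted limit.
\end{proof}

\end{document}
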